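\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Each Copy Is Worth One Choice]{Each Copy Is Worth One Choice:\\ Optimal Storage Capacity for Per-Block Repair\\ in a Stochastic Model of Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A storage network of $N$ nodes keeps $r$ copies of each data block, with an average of $\beta$ copies per node. Nodes fail according to independent Poisson processes and restart empty at the same address. A lost copy is recreated at once on another node, and copies never move otherwise. When the new copy goes to the least loaded of $d\geq2$ random nodes, the equilibrium load is known to be asymptotically supported by $[0,\beta d/(d{-}1)]$. We determine how far this can be improved by policies that probe $d$ nodes per repair, selected without any news of the network more recent than the previous repair of the block.

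The smallest capacity that such a policy can guarantee is $\beta(r{+}d)/(r{+}d{-}1)$, up to an additive term $2r$. For three copies and two probes, the spare storage thus drops from $100\%$ to about $25\%$. The lower bound extends to every convex function of the equilibrium load, and the extremal distribution is that of the power of $r{+}d$ choices.

This distribution is attained, as $N$ and $\beta$ tend to infinity in any manner, when each block draws $r{+}d$ nodes once and for all and always repairs on the least loaded of those without a copy. If $\beta/\log^2N\to\infty$, the maximal load of this policy is asymptotically optimal as well.
\end{abstract}

\maketitle

\section{Introduction}

A distributed storage system answers the crash of a node by recreating the lost copies elsewhere. If copies are moved for no other reason, each node starts empty and fills up until it fails. Old nodes then carry more than their share, and all disks have to be sized for them. The placement policy decides how much spare storage this requires.

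Sun, Simon, Monnet, Robert and Sens~\cite{SSMRS} introduced a stochastic model for this question. There are $N$ nodes with average load $\beta$, each node fails at rate $1$ and restarts empty, and its copies are immediately recreated on other nodes. They showed that, if each copy goes to the less loaded of two random nodes, the equilibrium load of a node is asymptotically uniform on $[0,2\beta]$ when $N$, and then $\beta$, gets large. Sun and Robert~\cite{SR} extended this \emph{finite support property} to $k\geq2$ choices. The limit of the load divided by $\beta$ is distributed as
\begin{equation}\label{Xk}
X_k=c_k\left(1-U^{k-1}\right),\qquad c_k=\frac{k}{k-1},
\end{equation}
with $U$ uniform on $[0,1]$. The number $r$ of copies of a block does not appear in these results. As far as we know, $c_d\beta$ is the best bound available in this model with $d$ probes per repair, and no lower bound valid for general policies has been given.

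This paper finds the optimum over all \emph{$d$-probe policies}. Under such a policy, the $d$ candidates for the next repair of a block may depend on everything that has happened in the network up to its previous repair, and on the time and place of the failure that triggers the new one. The choice among the candidates is unrestricted. See Definition~\ref{DefProbe}. The answer is given by Relation~\eqref{Xk} with $k$ equal to
\[
m=r+d,
\]
so that each copy of a block is worth exactly one choice. There are three parts.

\medskip
\noindent
\emph{A lower bound.} For every $d$-probe policy and all $N$ and $\beta$, the load $L$ of a random node at equilibrium satisfies
\begin{equation}\label{J1}
\E f(L/\beta)\geq \E f(X_{m})\quad\text{for every convex function } f.
\end{equation}
For $0\leq x<c_m$, the maximal load exceeds $x\beta$ with probability at least $(1{-}x/c_m)^{c_m}$. See Theorem~\ref{ThLower}.

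\medskip
\noindent
\emph{The optimal capacity.} An explicit $d$-probe policy, started from a suitable placement, keeps all loads below $c_m\beta+2r$ for every sequence of failures. See Theorem~\ref{ThCap}. For the parameters used in~\cite{SSMRS}, namely $N{=}200$, $\beta{=}150$, $r{=}3$ and $d{=}2$, the optimal capacity in the model is therefore $188$ or $189$ copies, to be compared with $2\beta=300$.

\medskip
\noindent
\emph{An optimal variant of the power of choice.} Let each block draw $m$ random nodes once and for all, keep its copies among them, and repair on the least loaded of the $d$ that have no copy. At equilibrium the load $L$ and the age $A$ of a random node satisfy
\begin{equation}\label{J2}
\E\left[\left(\frac{L}{\beta}-c_m\left(1-e^{-(m-1)A}\right)\right)^2\right]\leq \frac{6m^2}{\beta}+\frac{6m^4}{N}.
\end{equation}
Since $e^{-A}$ is uniform, $L/\beta$ converges in distribution to the extremal variable $X_m$ of Relation~\eqref{J1} when $N$ and $\beta$ tend to infinity. If moreover $\beta/\log^2N\to\infty$, the maximal load divided by $\beta$ converges in probability to $c_m$. See Theorems~\ref{ThEq} and~\ref{ThMax}.

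\medskip
Drawing new candidates at each repair is thus strictly worse than reusing the same ones, even for $r=1$. The reason is that a block which loses a copy learns the address of an empty node, and a block with $r$ copies learns such an address at rate $r$. In the smallest case $r=d=1$, a copy alternates between two fixed nodes. No load is ever compared, and the limit is already the uniform distribution on $[0,2\beta]$.

Two restrictions should be kept in mind. The upper bounds use the fact that a replacement node takes the address of the failed one. This holds in the mathematical models of~\cite{SSMRS,SR}, but not in the simulator of~\cite{SSMRS}, where a new node gets a random identifier. The lower bound does not cover policies that pass news of failures from one block to another between repairs.

Neither of our two policies is new in its principle. Storing the copies of a block on the least loaded of a few servers designated by hashing is the design of the Kinesis system of MacCormick et al.~\cite{Kinesis}; see also Byers et al.~\cite{BCM}. We know of no analysis of its equilibrium under repeated failures. The construction of Theorem~\ref{ThCap} is a form of distributed sparing, as used in disk arrays, see Menon and Mattson~\cite{MM}. Our contribution is the lower bound and the proof that these simple designs meet it.

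In the allocation of balls into bins, see Azar et al.~\cite{ABKU}, remembering a good bin is known to help, see Mitzenmacher et al.~\cite{MPS}. There the memory is shared by successive balls. A ball that returns with the \emph{same} choices is usually regarded as a difficulty, because the loads are then correlated with these choices; see Cole et al.~\cite{Cole} and Agrawal et al.~\cite{AKWZ}. For adversarial deletions at high load, Bansal and Kuszmaul~\cite{BK} proved that this harms every strategy that ignores the identities of the balls. Models in which an adversary empties or deletes whole bins, the balls being thrown again with new random choices, are studied by Bender et al.~\cite{Bender} and Kaplan et al.~\cite{KSS}.

Because of these correlations, the loads under our policy do not form a Markov process in general, and the mean-field equations of~\cite{SSMRS,SR} do not apply. We use convex potentials instead, in the spirit of Peres et al.~\cite{PTW}, applied to the difference between the load of a node and a function of its age. The drift of such a potential is bounded by that of the rule which selects the youngest candidate. The rates of this second rule depend only on the ages, which are independent.

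Section~\ref{SecDef} defines the model and the policies. The lower bound is proved in Section~\ref{SecLower}, the optimal capacity is obtained in Section~\ref{SecCap}, and the variant of the power of choice is analyzed in Section~\ref{SecRange}. Standard concentration estimates are collected in the Appendix.

\section{Placement Policies}\label{SecDef}

Fix integers $r,d\geq1$ and put $m=r+d$. There are $N\geq m$ nodes and $F\geq1$ blocks. At time $t$ the copies of block $b$ are on a set $H_b(t)$ of $r$ distinct nodes, its \emph{holders}. The load of node $i$ and the average load are
\[
L_i(t)=\sum_{b=1}^F\ind{i\in H_b(t)},\qquad \beta=\frac{rF}{N}.
\]
The failures of the nodes are independent Poisson processes on $\R$ with rate $1$. The \emph{age} $A_i(t)$ of node $i$ is the time elapsed since its last failure. For fixed $t$ the ages are independent exponential variables with parameter $1$.

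When node $i$ fails at time $t$, every block $b$ with $i\in H_b(t-)$ is \emph{repaired}: node $i$ is replaced in $H_b$ by a node outside $H_b(t-)$. The sets $H_b$ change in no other way. For $r=1$ this is the mathematical model of~\cite{SSMRS}. For larger $r$ we keep track of which copies belong to the same block, as in the description of the policies in that paper.

The process $(H_b(t))$ is right-continuous and adapted to a filtration $(\F_t)$. The failures up to time $t$ are $\F_t$-measurable and those after $t$ are independent of $\F_t$. All random numbers used by the policy can be included in $\F_0$. The letter $I$ denotes a uniformly distributed node, independent of everything else.

\subsection*{Policies with $d$ Probes}
\begin{definition}\label{DefProbe}
A policy is a \emph{$d$-probe policy} if, for every block $b$ and every $s\geq0$, there are sets of at most $d$ \emph{candidates}
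\[
C_{b,s}(t,i)\subset\{1,\ldots,N\}\setminus H_b(s),\qquad t>s,\quad i\in H_b(s),
\]
which are $\F_s$-measurable, jointly with $t$, and have the following property. If the first failure after $s$ of a node of $H_b(s)$ is that of node $i$ at time $t$, then the new copy of $b$ is made on a node of $C_{b,s}(t,i)$.
\end{definition}

The condition holds whenever the candidates are a function of the random numbers, of the history of the whole network up to the previous repair of the block, and of the time and place of the current failure. It covers the Random and Power of Choice policies of~\cite{SSMRS}, non-uniform sampling, candidates given by hash functions, and any amount of memory attached to a block. For $d=N{-}r$ it is no restriction at all.

\subsection*{Rotating Spare Policy}
The blocks are divided into $\lceil F/(m{-}1)\rceil$ bundles of at most $m{-}1$ blocks. Bundle $k$ uses the $m$ nodes $(k{-}1)m{+}1,\ldots,km$, taken modulo $N$. One of them is the \emph{spare} of the bundle, and the others are labeled by the residues modulo $m{-}1$. The $p$th block of the bundle is stored on the nodes with labels $p{+}1,\ldots,p{+}r$, which are distinct since $r\leq m{-}1$. When a labeled node fails, the spare takes over its label and the corresponding copies, and the failed node becomes the spare.

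\subsection*{Fixed Range Policy}
Each block $b$ has a fixed set $R_b$ of $m$ nodes, its \emph{range}, with $H_b(t)\subset R_b$. At a repair, the new copy goes to the least loaded node of $R_b\setminus H_b(t-)$. As in~\cite{SSMRS}, the loads compared are those just before the failure. Ties are broken by a fixed ordering of $R_b$. We speak of \emph{random ranges} when the $R_b$ are independent uniform subsets of size $m$, independent of the failures.

\medskip
Both are $d$-probe policies, since a block always repairs on one of the $d$ nodes of a fixed set of size $m$ that do not hold it.

\section{Mathematical Analysis}\label{SecMath}

For $a\geq0$, define
\[
q(a)=e^{-(m-1)a},\qquad \phi(a)=m\int_0^aq(u)\diff u=c_m(1-q(a)).
\]
The function $\phi$ increases from $0$ to $c_m$. If $A$ is exponential with parameter $1$, then $\phi(A)$ has the distribution of $X_m$, and
\begin{equation}\label{TailPhi}
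\E\left(\phi(A)\ind{A\geq a}\right)=c_me^{-a}-\frac{e^{-ma}}{m-1}.
\end{equation}
In particular $\E(X_m)=1$.

\subsection{The Lower Bound}\label{SecLower}
We count the copies that lie on old nodes. A block cannot leave a node which does not fail, and at its first repair after a given instant it does not know which other nodes have failed since that instant.

\begin{proposition}\label{PropOld}
For any $d$-probe policy, any initial state and $0\leq a\leq t$,
\[
\E\left(L_I(t)\ind{A_I(t)\geq a}\right)\geq\beta\left(c_me^{-a}-\frac{e^{-ma}}{m-1}\right).
\]
\end{proposition}

\begin{proof}
Put $s=t-a$ and call a node \emph{old} if it does not fail during $(s,t]$. Fix a block $b$ and work conditionally on $\F_s$. Each node of $H_b(s)$ is old with probability $e^{-a}$, and in that case it is still a holder at time $t$.

Let $\tau$ be the first instant after $s$ at which a node of $H_b(s)$ fails, $\iota$ this node, and $J$ the node that receives the new copy. Then $\tau-s$ is exponential with parameter $r$. Let $\mathcal{B}$ be the event that $\tau\leq t$ and no node of $C_{b,s}(\tau,\iota)$ fails during $(s,\tau]$. The pair $(\tau,\iota)$ depends only on the failures of the nodes of $H_b(s)$, and the candidates are outside this set. Hence
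\[
\P(\mathcal{B}\mid\F_s,\tau,\iota)\geq e^{-d(\tau-s)}\ind{\tau\leq t}.
\]
The event $\mathcal{B}$ and the node $J$ are $\F_\tau$-measurable. On $\mathcal{B}$, node $J$ has not failed during $(s,\tau]$ and, by the strong Markov property, it does not fail during $(\tau,t]$ with conditional probability $e^{-(t-\tau)}$ given $\F_\tau$. Therefore
\[
\P(\tau\leq t,\ J\text{ is old}\mid \F_s)\geq\int_0^a re^{-ru}\,e^{-du}\,e^{-(a-u)}\diff u
=re^{-a}\,\frac{1-q(a)}{m-1}.
\]
On this event $J$ is an old holder of $b$ at time $t$, and $J\notin H_b(s)$. The expected number of old holders of $b$ at time $t$ is thus at least
\[
re^{-a}\left(1+\frac{1-q(a)}{m-1}\right)=r\left(c_me^{-a}-\frac{e^{-ma}}{m-1}\right).
\]
It remains to sum over the $F$ blocks and to divide by $N$.
\end{proof}

\begin{theorem}[Lower Bound]\label{ThLower}
For any $d$-probe policy, any initial state, $t\geq0$ and $0\leq x\leq\phi(t)$,
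\begin{equation}\label{EqLower}
\P\left(\max_iL_i(t)>x\beta\right)\geq\E\left[\left(\frac{L_I(t)}{\beta}-x\right)^+\right]
\geq\E\left[(X_m-x)^+\right]=\left(1-\frac{x}{c_m}\right)^{c_m}.
\end{equation}
If the distribution of the vector of loads does not depend on $t$, then this holds for all $0\leq x<c_m$, and $\E f(L_I(t)/\beta)\geq\E f(X_m)$ for every convex function $f$ on $\R$.
\end{theorem}

\begin{proof}
The variable $N^{-1}\sum_i(L_i(t)/\beta-x)^+$ is at most $1$, and it vanishes unless some load exceeds $x\beta$. This is the first inequality.

Write $x=\phi(a)$ with $a\leq t$. By Proposition~\ref{PropOld} and Relation~\eqref{TailPhi},
\begin{align*}
\E\left[\left(\frac{L_I(t)}{\beta}-x\right)^+\right]&\geq\E\left[\left(\frac{L_I(t)}{\beta}-x\right)\ind{A_I(t)\geq a}\right]\\
&\geq\E\left[(\phi(A)-x)\ind{A\geq a}\right]=\E\left[(X_m-x)^+\right].
\end{align*}
The last quantity equals
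\[
c_me^{-a}-\frac{e^{-ma}}{m-1}-c_m(1-q(a))e^{-a}=e^{-ma}=q(a)^{c_m},
\]
and $q(a)=1-x/c_m$.

In the stationary case, let $t$ go to infinity. The second inequality of~\eqref{EqLower} then holds for all real $x$: it is trivial for $x\geq c_m$, and it is an equality for $x\leq0$ because both variables have mean $1$. For variables with the same mean, these inequalities characterize the convex order, see Section~3.A of~\cite{SS}.
\end{proof}

The second term of Relation~\eqref{EqLower} is the expected fraction of the copies in excess of a capacity $x\beta$. For $x<c_m$, this fraction is bounded away from $0$ at equilibrium, uniformly in $N$ and $\beta$.

The proof uses the fact that $J$ is a candidate only on the event $\mathcal{B}$. It therefore also applies when the $d$ nodes are probed one after the other, each probe returning only an age which may guide the next probe. It is enough to take for $C_{b,s}(t,i)$ the nodes that would be probed if none of them had failed since time $s$.

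\subsection{The Optimal Capacity}\label{SecCap}
Let $\kappa$ be the smallest integer for which some $d$-probe policy, with some initial state, almost surely satisfies $L_i(t)\leq\kappa$ for all $i$ and all $t\geq0$.

\begin{theorem}[Optimal Capacity]\label{ThCap}
For all $r,d,F\geq1$ and $N\geq r+d$,
\[
\frac{r+d}{r+d-1}\,\beta\leq\kappa\leq r\left\lceil\frac{m}{N}\left\lceil\frac{F}{m-1}\right\rceil\right\rceil<\frac{r+d}{r+d-1}\,\beta+2r.
\]
The Rotating Spare policy achieves the upper bound for every sequence of successive failures. If $m{-}1$ divides $F$ and $N$ divides $mF/(m{-}1)$, then $\kappa=c_m\beta$.
\end{theorem}

\begin{proof}
If $\kappa<c_m\beta$, then Theorem~\ref{ThLower} with $x=\kappa/\beta$ and $t$ large gives a contradiction.

Under the Rotating Spare policy, each label of a bundle is used by at most $r$ of its blocks, and the spare holds none of them. A node thus always stores at most $r$ copies for each bundle that uses it. With $B=\lceil F/(m{-}1)\rceil$ bundles, a node is used by at most $\lceil mB/N\rceil$ of them. Since $m\leq N$,
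\[
r\left\lceil \frac{mB}{N}\right\rceil<r\left(\frac{mF}{(m-1)N}+2\right)=c_m\beta+2r.
\]
Under the divisibility conditions no rounding occurs.
\end{proof}

Independent Poisson failures are therefore a worst case for the capacity, up to the term $2r$.

\subsection{The Fixed Range Policy}\label{SecRange}
The Rotating Spare policy needs a coordinated placement. We now show that the usual comparison of loads finds the optimum by itself, and that it also attains the extremal distribution of Theorem~\ref{ThLower}.

The ranges are first taken to be deterministic. Let $D_i$ be the number of blocks whose range contains $i$ and, for $i\neq j$, let $D_{ij}$ be the number of those whose range contains both $i$ and $j$. The average of the $D_i$ is
\[
D=\frac{mF}{N}=\frac{m\beta}{r},\qquad\text{so that}\qquad\beta\phi'(a)=rDq(a).
\]

The placement $(H_b(t))$ is a Markov process on a finite set. It need not be irreducible, but from any initial state its distribution converges to an invariant distribution. By \emph{equilibrium} we mean the stationary process on $\R$ associated with an arbitrary invariant distribution, constructed jointly with the failures that drive it. For random ranges, this is understood conditionally on the ranges. From now on the system is at equilibrium and the time index is dropped.

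\medskip
\paragraph{Equations of Evolution}
Let $u(b)$ be the node that would receive a copy of block $b$ if one of its holders failed now, that is, the least loaded node of $R_b\setminus H_b$. If node $j$ fails, node $i\neq j$ receives
\[
K_{ji}=\#\{b:j\in H_b,\ u(b)=i\}\leq D_{ij}
\]
copies. Let $g$ be a bounded, non-decreasing Lipschitz function on $\R_+$ with $g(0)=0$, and define
\[
Z_i=L_i-g(A_i).
\]
Between failures $Z_i$ decreases at rate $g'(A_i)$. It is reset to $0$ when node $i$ fails, and it increases by $K_{ji}$ when node $j\neq i$ fails. If $\Psi$ is continuously differentiable, then $\sum_i\Psi(Z_i)$ is bounded and stationary, so its drift has mean zero. This gives
\begin{multline}\label{Balance}
\sum_i\E\Psi(Z_i)=N\Psi(0)+\E\sum_{i\neq j}\left[\Psi(Z_i+K_{ji})-\Psi(Z_i)\right]\\
-\E\sum_ig'(A_i)\Psi'(Z_i).
\end{multline}
Sums over $i\neq j$ are over ordered pairs.

The variables $K_{ji}$ depend on the whole placement. The next proposition replaces them by functions of the ages. Let $w(b)$ be the youngest node of $R_b$, which is almost surely unique, and let
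\[
Y_i=\#\{b:w(b)=i\}.
\]

\begin{proposition}[Comparison with the Youngest Node]\label{PropComp}
For every non-decreasing function $h$ on $\R$, almost surely,
\[
\sum_{i\neq j}K_{ji}\,h(Z_i)\leq r\sum_iY_i\,h(Z_i).
\]
\end{proposition}

\begin{proof}
Node $w(b)$ was empty just after its last failure. No node of $R_b$ has failed since then, so block $b$ has not been repaired since then. Hence $w(b)\in R_b\setminus H_b$, and consequently $L_{u(b)}\leq L_{w(b)}$. On the other hand $A_{u(b)}\geq A_{w(b)}$ and $g$ is non-decreasing. It follows that
\[
Z_{u(b)}\leq Z_{w(b)}.
\]
Each block has $r$ holders, so
\[
\sum_{i\neq j}K_{ji}\,h(Z_i)=r\sum_bh\left(Z_{u(b)}\right)\leq r\sum_bh\left(Z_{w(b)}\right)=r\sum_iY_i\,h(Z_i).\qedhere
\]
\end{proof}

\medskip
\paragraph{The Invariant Distribution}
The regularity of a family of ranges is measured by
\[
\Gamma=\frac1N\sum_i(D_i-D)^2+\frac1N\sum_{i\neq j}D_{ij}^2.
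\]

\begin{proposition}\label{PropL2}
For any family of ranges, at equilibrium,
\[
\E\left[\left(L_I-\beta\phi(A_I)\right)^2\right]\leq6r\,\Gamma.
\]
\end{proposition}

\begin{proof}
Take $g=\beta\phi$ and $\Psi(z)=z^2$ in Equation~\eqref{Balance}, and put
\[
V_i=rY_i-g'(A_i)=r\left(Y_i-Dq(A_i)\right).
\]
Proposition~\ref{PropComp} with $h(z)=z$ and the bound $K_{ji}\leq D_{ij}$ give
\[
\sum_i\E\left(Z_i^2\right)\leq2\sum_i\E(Z_iV_i)+\sum_{i\neq j}D_{ij}^2.
\]
Since $2Z_iV_i\leq Z_i^2/2+2V_i^2$, we get
\begin{equation}\label{EqL2}
\sum_i\E\left(Z_i^2\right)\leq4\sum_i\E\left(V_i^2\right)+2\sum_{i\neq j}D_{ij}^2.
\end{equation}
One has $\E(q(A_i))=1/m$ and $\E(q(A_i)^2)=1/(2m{-}1)$. Lemma~\ref{LemY} of the Appendix then gives
\[
\E\left(V_i^2\right)\leq\frac{r^2}{2m-1}(D_i-D)^2+\frac{r^2}{m}\sum_{j:\,j\neq i}D_{ij}^2.
\]
Both coefficients are at most $r$, so the right-hand side of~\eqref{EqL2} is at most $6rN\Gamma$.
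\end{proof}

\begin{theorem}[Equilibrium at High Load]\label{ThEq}
For the Fixed Range policy with random ranges, at equilibrium,
\[
\E\left[\left(\frac{L_I}{\beta}-\phi(A_I)\right)^2\right]\leq\frac{6m^2}{\beta}+\frac{6m^4}{N}.
\]
In particular, for fixed $r$ and $d$, the variable $L_I/\beta$ converges in distribution to $X_{r+d}$ when $N$ and $\beta$ go to infinity, at arbitrary relative speeds.
\end{theorem}

\begin{proof}
The variable $D_i$ is binomial with mean $D$, and $D_{ij}$ is binomial with mean
\begin{equation}\label{EqMu}
\mu=\frac{(m-1)D}{N-1}\leq\frac{mD}{N}.
\end{equation}
Hence
\[
\E(\Gamma)\leq D+(N-1)\left(\mu+\mu^2\right)\leq mD+\frac{m^2D^2}{N}.
\]
Apply Proposition~\ref{PropL2} conditionally on the ranges, and use $D=m\beta/r$.
\end{proof}

\medskip
\paragraph{The Maximal Load}
A bounded limit for the load of a random node does not control the most loaded node. For that we use Proposition~\ref{PropComp} with two other functions $g$, one on each side of $\beta\phi$. Define
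\[
\delta=\max_i|D_i-D|,\qquad\lambda=\max_{i\neq j}D_{ij}\geq1.
\]

\begin{proposition}\label{PropMax}
There is a constant $C_m$, depending only on $m$, such that for any family of ranges, at equilibrium and with probability at least $1-15m/N^2$,
\[
\max_i\left|L_i-\beta\phi(A_i)\right|\leq C_m\left(\delta+\sqrt{\lambda\beta\log N}+\lambda\log^2N\right).
\]
\end{proposition}

\begin{proof}
Put $\ell=5\log N$ and
\[
\eta(a)=\delta q(a)+\sqrt{2\lambda\ell(D+\delta)q(a)}+\lambda\ell.
\]
By Lemma~\ref{LemY}, the event
\[
\mathcal{G}=\left\{A_i<\ell\text{ and }|Y_i-Dq(A_i)|\leq\eta(A_i)\text{ for all }i\right\}
\]
has probability at least $1-3Ne^{-\ell}$.

Let $\eps=\min(1,\sqrt{\lambda\ell/\beta})$ and $\theta=\eps/\lambda$. The average of the $D_{ij}$ is $(m{-}1)D/(N{-}1)$, which is at least $\beta/N$. Hence $\theta\beta\leq\beta/\lambda\leq N$. Define
\[
\psi(z)=\min\left(1,e^{\theta z-\ell}\right),\qquad\Psi(z)=\int_{-\infty}^z\psi(y)\diff y.
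\]
The function $\Psi$ is positive, increasing and convex, with $\Psi(0)=e^{-\ell}/\theta$ and $\Psi(\ell/\theta)=1/\theta$. Since $\psi(z+\lambda)\leq e^\eps\psi(z)$ for all $z$, one has, for $0\leq k\leq\lambda$,
\begin{equation}\label{EqIncr}
\Psi(z+k)-\Psi(z)\leq ke^{\eps}\psi(z),\qquad\Psi(z-k)-\Psi(z)\leq-ke^{-\eps}\psi(z).
\end{equation}
Finally, let $Z_i^\pm=L_i-g_\pm(A_i)$, where
\begin{align*}
g_+(a)&=re^{\eps}\int_0^{\min(a,\ell)}\left(Dq(y)+\eta(y)\right)\diff y,\\
g_-(a)&=re^{-\eps}\int_0^{\min(a,\ell)}\left(Dq(y)-\eta(y)\right)^+\diff y.
\end{align*}
Both functions are bounded, non-decreasing and Lipschitz, and they vanish at $0$.

\emph{Upper deviations.} Use Equation~\eqref{Balance} with $g_+$ and $\Psi$, the first inequality of~\eqref{EqIncr}, and Proposition~\ref{PropComp} with $h=\psi$. This gives
\[
\sum_i\E\Psi\left(Z_i^+\right)\leq N\Psi(0)+\E\sum_i\psi\left(Z_i^+\right)\left(re^{\eps}Y_i-g_+'(A_i)\right).
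\]
On $\mathcal{G}$ no term of the last sum is positive. Since $\psi\leq1$ and $\sum_iY_i=F$, this sum is always at most $re^{\eps}F\leq2m\beta N$.

\emph{Lower deviations.} Use Equation~\eqref{Balance} with $g_-$ and $z\mapsto\Psi(-z)$, the second inequality of~\eqref{EqIncr}, and Proposition~\ref{PropComp} with the non-decreasing function $h(z)=-\psi(-z)$. This gives
\[
\sum_i\E\Psi\left(-Z_i^-\right)\leq N\Psi(0)+\E\sum_i\psi\left(-Z_i^-\right)\left(g_-'(A_i)-re^{-\eps}Y_i\right).
\]
Again no term of the last sum is positive on $\mathcal{G}$, and the sum is always at most $NrD=m\beta N$.

For each sign, Markov's inequality now yields
\[
\P\left(\max_i\left(\pm Z_i^\pm\right)\geq\frac{\ell}{\theta}\right)\leq\theta\sum_i\E\Psi\left(\pm Z_i^\pm\right)
\leq Ne^{-\ell}+6m\theta\beta N^2e^{-\ell}\leq\frac{7m}{N^2}.
\]
With probability at least $1-15m/N^2$, the event $\mathcal{G}$ therefore holds together with
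\[
g_-(A_i)-\ell/\theta\leq L_i\leq g_+(A_i)+\ell/\theta\quad\text{for all }i.
\]
For $a\leq\ell$, since $\phi\leq2$,
\[
\max\left(g_+(a)-\beta\phi(a),\ \beta\phi(a)-g_-(a)\right)\leq4\eps\beta+3r\int_0^\ell\eta(y)\diff y.
\]
The integral is at most $\delta+2\sqrt{2\lambda\ell(D+\delta)}+\lambda\ell^2$. The claim follows from the inequalities $D\leq m\beta$, $\sqrt{\lambda\ell\delta}\leq\delta+\lambda\ell$, $\eps\beta\leq\sqrt{\lambda\ell\beta}$ and $\ell/\theta\leq\lambda\ell+\sqrt{\lambda\ell\beta}$.
\end{proof}

\begin{theorem}[Maximal Load]\label{ThMax}
Fix $r$ and $d$, and let $N\to\infty$ with $\beta/\log^2N\to\infty$. For the Fixed Range policy with random ranges, at equilibrium,
\[
\frac{1}{\beta}\max_iL_i\longrightarrow\frac{r+d}{r+d-1}\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{LemRanges} of the Appendix, $\delta/\beta$ and $\lambda\log^2N/\beta$ tend to $0$ in probability. Proposition~\ref{PropMax}, applied conditionally on the ranges, shows that $\max_i|L_i/\beta-\phi(A_i)|$ does too. The largest of the $N$ ages tends to infinity in probability, so $\max_i\phi(A_i)$ tends to $c_m$.
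\end{proof}

By Theorem~\ref{ThLower}, no $d$-probe policy at equilibrium keeps its maximal load below a smaller multiple of $\beta$ with probability tending to $1$. Note also that a failure sends at most $\lambda$ copies to any given node, and that $\lambda=o(\beta)$ in probability here. The gain in storage is not obtained by directing a whole repair to one node, which was a drawback of the Least Loaded policy pointed out in~\cite{SSMRS}.

\section{Conclusion}
For blocks with $r$ copies, nodes that restart at the same address, and $d$-probe policies, the results are as follows.
\begin{itemize}
\item[---] The spare storage that is necessary and sufficient on each node is $\beta/(r{+}d{-}1)$, up to an additive term $2r$. With new random candidates at each repair, the asymptotic figure is $\beta/(d{-}1)$.
\item[---] No such policy has an equilibrium load that is better, for any convex criterion, than the limiting distribution of the power of $r{+}d$ choices.
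\item[---] The least loaded rule attains this distribution for large $N$ and $\beta$, provided that each block keeps the same $r{+}d$ random nodes forever.
\end{itemize}
We have not determined the optimum when a block cannot find the replacement of a failed holder.

\appendix

\section{Concentration Results}
Two classical facts are used. The first is the Chernoff bound in Bernstein's form, see Chapter~2 of~\cite{BLM}. If $\E(e^{yW})\leq\exp(v(e^y-1))$ for some $v\geq0$ and all $y\in\R$, then
\begin{equation}\label{Chernoff}
\P\left(|W-v|>\sqrt{2v\ell}+\ell\right)\leq2e^{-\ell},\qquad\ell>0.
\end{equation}
This applies in particular to a binomial variable with mean $v$.

The second is Finner's inequality~\cite{Finner}. Let $f_1,\ldots,f_n$ be non-negative functions of a finite family of independent random variables, and let $\lambda\geq1$ be an integer such that each variable is an argument of at most $\lambda$ of these functions. Then
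\begin{equation}\label{EqFinner}
\E\prod_kf_k\leq\prod_k\left(\E f_k^\lambda\right)^{1/\lambda}.
\end{equation}
Tail bounds for families of this kind are also given by Gavinsky et al.~\cite{GLSS}.

\begin{lemma}\label{LemY}
For deterministic ranges and every node $i$,
\[
\E(Y_i\mid A_i)=D_iq(A_i),\qquad\operatorname{Var}(Y_i\mid A_i)\leq q(A_i)\sum_{j:\,j\neq i}D_{ij}^2,
\]
and, for $\ell>0$,
\[
\P\left(|Y_i-D_iq(A_i)|>\sqrt{2\lambda\ell D_iq(A_i)}+\lambda\ell\right)\leq2e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Condition on $A_i=a$. Then $Y_i$ is the sum, over the $D_i$ blocks with $i\in R_b$, of the indicators
\[
\xi_b=\prod_{j\in R_b\setminus\{i\}}\ind{A_j>a},
\]
each with mean $q(a)$. The variables $\xi_b$ and $\xi_{b'}$ are independent unless $R_b$ and $R_{b'}$ share a node $j\neq i$. There are at most $\sum_{j\neq i}D_{ij}^2$ such ordered pairs, including those with $b=b'$, and each has covariance at most $q(a)$. This proves the bound on the variance.

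Each age $A_j$, $j\neq i$, is an argument of at most $\lambda$ of the $\xi_b$. By Relation~\eqref{EqFinner},
\[
\E\left(e^{yY_i/\lambda}\,\middle|\,A_i=a\right)\leq\left(1+q(a)(e^y-1)\right)^{D_i/\lambda}\leq\exp\left(\frac{D_iq(a)}{\lambda}(e^y-1)\right).
\]
Now apply Relation~\eqref{Chernoff} to $W=Y_i/\lambda$.
\end{proof}

\begin{lemma}\label{LemRanges}
For random ranges and fixed $r$ and $d$, if $N\to\infty$ and $\beta/\log^2N\to\infty$, then $\delta/\beta$ and $\lambda\log^2N/\beta$ converge to $0$ in probability.
\end{lemma}

\begin{proof}
Let $\ell=5\log N$ and recall from Relation~\eqref{EqMu} that the mean of $D_{ij}$ is $\mu\leq m^2\beta/N$. By Relation~\eqref{Chernoff} and a union bound, with probability tending to $1$,
\[
\delta\leq\sqrt{2D\ell}+\ell\quad\text{and}\quad\lambda\leq2\mu+2\ell.
\]
This settles the case of $\delta$, and that of $\lambda$ for the values of $N$ such that $\beta>\sqrt N$. When $\beta\leq\sqrt N$, one has $\P(\lambda\geq5)\leq N^2\mu^5=O(N^{-1/2})$, which gives the result in the remaining case.
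\end{proof}

\end{document}
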